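\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sM}{\mathsf{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Which Matrix Functions Have Low-Rank Gradients?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

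\begin{abstract}
We ask which smooth functions of an $m\times n$ matrix have a gradient of rank at most $r$ at every point. This is the model case for rank-aware gradient-free optimization, yet the usual examples either depend on a fixed subspace or fail to be differentiable.

We give three results. First, for every $r$ such functions are rigid. Each point with a rank-$r$ gradient lies on an affine subspace of dimension $(m-r)(n-r)$ on which the function is constant, and the Hessian there has at most $r\max(m,n)$ eigenvalues of each sign. For quadratics this is Flanders' theorem. Second, and this is our main result, for $r=1$ smoothness forces convexity. A real-analytic function has gradients of rank at most one if and only if it is a function of $Xv$ for a fixed $v$, of $X^\top u$ for a fixed $u$, or of the optimal value $\min_v F(v,Xv)$ of a quasiconvex program. Third, this hidden convexity can be exploited. For functions with a minimizer that are not of the first two kinds, and whose non-critical points form a connected set, $O((m+n)^2\log((m+n)/\varepsilon))$ queries suffice to find an $\varepsilon$-stationary point. The known bound is $O((m+n)/\varepsilon)$.
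\end{abstract}

\section{Introduction}
\label{sec:introduction}
This paper is about smooth functions $f:\R^{m\times n}\to\R$ such that
\begin{equation}
\rank \nabla f(X)\le r\qquad\text{for all } X\in\R^{m\times n}.
\label{eq:low_rank}
\end{equation}
Motivated by the fine-tuning of language models, \citet{allen} propose \eqref{eq:low_rank}, and an approximate version of it, as a notion of low intrinsic dimension for gradient-free optimization (GFO). They show that if $f$ is $L$-smooth with initial gap $\Delta_f$, then $O(r(m+n)L\Delta_f/\varepsilon)$ directional derivatives suffice to find a point with $\|\nabla f(X)\|^2\le\varepsilon$.

Their analysis treats the gradients as unrelated low-rank matrices. But these matrices are the derivatives of a single function, so \eqref{eq:low_rank} is a system of partial differential equations. We ask what its globally smooth solutions are.

The obvious solutions are $\phi(XV)$ and $\phi(X^\top U)$, where $U$ and $V$ are fixed and have $r$ columns. Here the matrix structure plays no real role, since $f$ depends on a fixed subspace. The test functions of \citet{allen}, such as $\sum_{i\le r}\sigma_i(X)^2$, have gradients whose row and column spaces both move. However, they are not differentiable where $\sigma_r=\sigma_{r+1}>0$.

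A third source of solutions is convex optimization. If $X$ is the constraint matrix of a program,
\begin{equation}
f(X)=\min_{v\in\R^n}F(v,Xv),
\label{eq:program}
\end{equation}
then $\nabla f(X)$ is the outer product of a dual and a primal solution. Convexity of $F$ is the standard way to make these solutions unique, and hence to make $f$ smooth. Our main result is a converse. For $r=1$, every real-analytic solution of \eqref{eq:low_rank} other than the obvious ones is a scalar function of \eqref{eq:program} with $F$ \emph{quasiconvex} (Theorems~\ref{thm:main} and~\ref{thm:analytic}). No convexity is assumed. It follows from the absence of singularities on the whole space.

We also prove two rigidity theorems for arbitrary $r$ (Theorems~\ref{thm:leaves} and~\ref{thm:flanders}), and we turn the main result into a gradient-free method whose query complexity is logarithmic in $1/\varepsilon$ (Theorem~\ref{thm:algorithm}). All proofs are in the appendices.

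\subsection{Notation and Conventions}
Throughout, $1\le r<m\le n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius or Euclidean inner product and norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_\star$ for the nuclear norm. A function is $L$-smooth if its gradient is $L$-Lipschitz in $\|\cdot\|$, and quasiconvex if its sublevel sets are convex. For vectors or matrices $U$ and $V$ we define the affine spaces
\[
\cU(X,U)=\{Y: Y^\top U=X^\top U\},\qquad \cV(X,V)=\{Y: YV=XV\}.
\]

\begin{assumption}
\label{ass:rank}
The gradient of $f$ is locally Lipschitz on all of $\R^{m\times n}$ and satisfies \eqref{eq:low_rank}.
\end{assumption}

We write $\cO$ for the open set on which $\rank\nabla f=r$. When $r=1$ and $X\in\cO$ we write $\nabla f(X)=\lambda uv^\top$, with $\lambda>0$ and $u,v$ unit vectors. The pair $(u,v)$ is determined up to a common sign.

\section{Related Work}

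\paragraph{Structured gradients} Low-rank gradients are exploited by \citet{zhao}, \citet{chen} and \citet{allen}, and sparse gradients by \citet{cai}. \citet{cosson} study functions whose gradients stay in or near a fixed subspace. These works design algorithms under a structural hypothesis. We know of no earlier description of the globally smooth solutions of \eqref{eq:low_rank}.

\paragraph{Sensitivity analysis} The derivative of the value of a matrix game or linear program with respect to its matrix is an outer product of optimal solutions when these are unique \citep{mills}. This is an instance of the envelope theorem \citep{danskin}, and it is the easy direction of Theorem~\ref{thm:analytic}. The hard direction is similar in spirit to the Bunt--Motzkin theorem, by which a closed set with unique nearest points is convex \citep[see][]{valentine}.

\paragraph{Coisotropic hypersurfaces} The closest earlier result is algebraic. An irreducible hypersurface in a complex Grassmannian whose conormal vectors have rank one consists of the subspaces that meet some projective variety non-transversally. This goes back to Cayley; see \citet[Chapter~4]{gkz} and \citet{kohn}. We borrow from this theory the idea of viewing $X$ through its graph $\{(v,Xv)\}$. The hypersurfaces there may be singular, and no convexity arises. We show that real solutions with no singularities must come from convex cones.

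\paragraph{Rigidity} \citet{flanders} proved that a linear space of real $m\times n$ matrices of rank at most $r$ has dimension at most $rn$. Theorem~\ref{thm:flanders} is a nonlinear extension. Theorem~\ref{thm:leaves} is an application of the method of characteristics, and parallels the rulings of \citet{hartman}. Excluding real eigenvalues by completeness of the rulings is an idea from \citet{ferus}. Passing from semidefinite curvature to global convexity is the theme of \citet{sacksteder}, but that theorem does not apply to our level sets, which are saddle-shaped.

\section{Smooth functions with low-rank gradients}
We first record an example which is smooth and whose gradients have no fixed row or column space.

\begin{lemma}
\label{lem:example}
Let $A\in\R^{n\times r}$ and $B\in\R^{m\times r}$ have rank $r$, and let
\begin{equation}
f(X)=\min_{V\in\R^{n\times r}}\ \tfrac12\|V-A\|^2+\tfrac12\|XV-B\|^2.
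\label{eq:ridge}
\end{equation}
Then $f$ is nonnegative, is real-analytic, satisfies \eqref{eq:low_rank}, and
\[
\|\nabla f(X)-\nabla f(Y)\|_\star\le(\|A\|^2+\|B\|^2)\,\|X-Y\|_2 .
\]
Neither the row space nor the column space of $\nabla f$ is constant near $X=0$.
\end{lemma}

Thus \eqref{eq:ridge} satisfies every assumption that \citet{allen} place on $f$, with constants that do not depend on the dimensions.

\section{Rigidity in any rank}

\begin{theorem}
\label{thm:leaves}
Suppose Assumption~\ref{ass:rank} holds. Let $X\in\cO$, and let $U\Sigma V^\top$ be a singular value decomposition of $\nabla f(X)$ with $\Sigma\in\R^{r\times r}$. Then $f$ and $\nabla f$ are constant on $\cU(X,U)\cap\cV(X,V)$.
\end{theorem}

We call this affine space, which has dimension $(m-r)(n-r)$, the \emph{leaf} through $X$. The theorem says that $2r$ matrix-vector products certify the value of $f$. This already gives a converse to the envelope theorem, up to a factor of two in the rank.

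\begin{corollary}
\label{cor:certificate}
If Assumption~\ref{ass:rank} holds and $\cO$ is dense, there is an extended-real-valued $\Psi$ with
\[
f(X)=\min_{U\in\R^{m\times r},\,V\in\R^{n\times r}}\Psi(U,V,X^\top U,XV).
\]
Every differentiable function of this form has gradients of rank at most $2r$.
\end{corollary}

The Hessian at a point of $\cO$ can have rank $r(m+n-r)$. The leaves are unbounded and cannot cross, and this restricts the signs of its eigenvalues.

\begin{theorem}
\label{thm:flanders}
Suppose Assumption~\ref{ass:rank} holds. At every point of $\cO$ where $\nabla^2f$ exists, it has at most $rn$ positive and at most $rn$ negative eigenvalues. If $f$ is real-analytic, this holds at every point of $\R^{m\times n}$.
\end{theorem}

The sum of the squared entries of the first $r$ rows attains the bound. Applying the theorem to the squared norm of the projection onto a linear space of matrices of rank at most $r$ gives Flanders' theorem over $\R$.

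\begin{remark}
Theorem~\ref{thm:flanders} has no local version. Near a matrix of rank $r$ the function $\sum_{i\le r}\sigma_i(X)^2$ is analytic, and its Hessian at that matrix has $r(m+n-r)>rn$ positive eigenvalues. So the singularities of this test function cannot be removed: no function satisfying Assumption~\ref{ass:rank} agrees with it near such a matrix.
\end{remark}

\section{Hidden convexity in rank one}
Let $r=1$ and let $f$ be $C^2$. For $X\in\cO$, $x\perp u$ and $y\perp v$, define the \emph{column} and \emph{row curvatures}
\[
\sC_X(x)=\nabla^2f(X)[xv^\top,xv^\top],\qquad \sR_X(y)=\nabla^2f(X)[uy^\top,uy^\top].
\]
We call $X\in\cO$ \emph{two-sided} if neither quadratic form vanishes identically. This means that $u$ and $v$ both move, to first order, along the level set through $X$ (Lemma~\ref{lem:pointwise}). The functions $\phi(Xv)$ and $\phi(X^\top u)$ have no two-sided points.

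\begin{assumption}
\label{ass:two_sided}
The function $f$ is $C^2$ and satisfies \eqref{eq:low_rank} with $r=1$. Its two-sided points are dense, and its set of critical values has empty interior.
\end{assumption}

By Sard's theorem the last condition is automatic when $f$ is $C^\infty$.

\begin{theorem}
\label{thm:main}
Suppose Assumption~\ref{ass:two_sided} holds. Then $f=h\circ g$, where $g:\R^{m\times n}\to[0,1]$ is continuous, $h$ is continuous on the range of $g$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item There are quasiconvex functions $F,F^*:\R^{m+n}\to[0,1]$ such that, for every $X$,
\[
g(X)=\min_{\|v\|=1}F(v,Xv),\qquad 1-g(X)=\min_{\|u\|=1}F^*(u,X^\top u).
\]
The minima do not change if the norm constraints are dropped.
\item For every $X$ there are unit vectors $u_*,v_*$ such that $X$ minimizes $g$ on $\cU(X,u_*)$ and maximizes $g$ on $\cV(X,v_*)$.
\item There is a function $\Phi$ such that, for every $X$, the zero-sum game on the unit spheres with payoff $\Phi(u,v,u^\top Xv)$ has the saddle point $(u_*,v_*)$ and the value $g(X)$.
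\item If $\cO$ is connected, then $h$ is strictly monotone.
\end{enumerate}
\end{theorem}

The proof has four stages. Since leaves do not cross, $\sC_X$ and $\sR_X$ are semidefinite with opposite signs. These signs cannot switch along a level set. Consequently the spaces $\cU(X,u)$ and $\cV(X,v)$ lie on opposite sides of the level set, globally. Finally, the conditions for two such spaces to be disjoint are linear in $(v,Xv)$, and they cut out the sublevel sets of $F$.

For analytic functions we obtain a characterization.

\begin{theorem}
\label{thm:analytic}
A real-analytic $f:\R^{m\times n}\to\R$ has $\rank\nabla f\le1$ everywhere if and only if one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $f(X)=\phi(Xv)$ for a fixed vector $v$.
\item $f(X)=\phi(X^\top u)$ for a fixed vector $u$.
\item $f=h\circ g$ with $g$ and $h$ continuous, where $g(X)=\min_vF(v,Xv)$ and $F$ is quasiconvex.
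\end{enumerate}
A polynomial has this property if and only if (i) or (ii) holds.
\end{theorem}

\begin{remark}
Without analyticity, pieces of types (i) and (ii) can be glued. If $\chi$ is smooth and vanishes on $(-\infty,0]$, then $\chi(x_{11})\phi_1(Xe_1)+\chi(-x_{11})\phi_2(X^\top e_1)$ has gradients of rank at most one for arbitrary smooth $\phi_1,\phi_2$. The density condition in Assumption~\ref{ass:two_sided} excludes such pieces.
\end{remark}

\section{Proposed Algorithm}
Theorem~\ref{thm:main} turns a non-convex problem in $mn$ variables into a quasiconvex problem in $m+n$ variables. We cannot evaluate $F$, but every gradient of $f$ supplies a cutting plane for it. For $X\in\cO$ define
\[
p_X=(v,Xv),\qquad q_X=(-X^\top u,u).
\]
The hyperplane orthogonal to $q_X$ contains the graph of $X$. To cut through a given point $(v,w)$ it is therefore enough to query a matrix with $Xv=w$. Algorithm~\ref{alg:cut} uses these cuts in the center of gravity method \citep{newman}.

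A \emph{query} returns a function value or a directional derivative. A rank-one gradient $G$ is recovered almost surely from $m+n$ queries: first find $Gy$ for a Gaussian $y$, which gives $u$, and then find $G^\top u$. The remaining difficulty is that the data determine $(p_X,q_X)$ only up to sign, so they do not say which side of the cut to keep. Two reference points resolve this. We state the method with the starting point translated to $0$, and with distances scaled so that a minimizer lies in the unit ball.

\begin{algorithm}[ht]
\caption{{\tt GraphCut}. If a computed gradient is zero, return that point immediately.}
\label{alg:cut}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of cuts $J$. Let $k=m+n$ and let $D_0\subset\R^k$ be the closed ball of radius $2$.
\STATE Let $Y_0=0$, and let $Y_1$ be a gradient step from $Y_0$ with $f(Y_1)<f(Y_0)$.
\STATE Choose either sign at $Y_0$. Choose the sign at $Y_1$ so that $\langle q_{Y_0},p_{Y_1}\rangle\le0$.
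\FOR{$j=0,\ldots,J-1$}
\STATE Let $(v,w)$ be the centroid of $D_j$. If $\|v\|<1/(2k)$, move $(v,w)$ a fraction $1/k$ of the way to a point of $D_j$ whose first component has the largest norm. Leave the loop if still $\|v\|<1/(2k)$.
\STATE Acquire $f$ and $\nabla f$ at $X=wv^\top/\|v\|^2$.
\STATE Choose the sign at $X$ so that $\langle q_{Y_0},p_X\rangle\le0$ if $f(X)<f(Y_0)$, and $\langle q_X,p_{Y_1}\rangle\le0$ otherwise.
\STATE Cut: $D_{j+1}=\{p\in D_j:\langle q_X,p\rangle\le0\}$.
\ENDFOR
\STATE \textbf{Return:} the queried point with the least value of $f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:algorithm}
Suppose Assumption~\ref{ass:two_sided} holds, $\cO$ is connected, $f$ is $L$-smooth, and $f$ has a minimizer within distance $R$ of the starting point. Run Algorithm~\ref{alg:cut} on $f$ and on $X\mapsto f(X^\top)$ with
\[
J=\lceil 11k\log(2/\eta)\rceil,\qquad \eta=\min\Big\{\frac12,\frac{\sqrt\varepsilon}{5kLR}\Big\},\qquad k=m+n.
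\]
Almost surely, one of the two outputs $X$ is an exact critical point or satisfies $f(X)-\min f\le\varepsilon/(2L)$. In either case $\|\nabla f(X)\|^2\le\varepsilon$. The number of queries is
\[
O\Big((m+n)^2\log\Big(2+\frac{(m+n)LR}{\sqrt\varepsilon}\Big)\Big).
\]
\end{theorem}

The proof of Theorem~\ref{thm:analytic} shows that Assumption~\ref{ass:two_sided} holds for every analytic solution not of type (i) or (ii). Example \eqref{eq:ridge} with $r=1$ satisfies all the hypotheses. On this class the bound of \citet{allen} is $O((m+n)L\Delta_f/\varepsilon)$, so Theorem~\ref{thm:algorithm} trades a factor $m+n$ for an exponential improvement in $\varepsilon$. Types (i) and (ii) behave differently. They include all smooth functions of two variables, for which finding a stationary point takes a power of $1/\varepsilon$ queries \citep{vavasis,bubeck}.

\section{Discussion and Limitations}
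Our results concern exactly low-rank gradients. If $\|\nabla\phi\|\le1$ and $\delta<1$, the gradient of $x_{11}+\delta\phi(X)$ is within relative error $\delta$ of rank one. Approximate low rank therefore places no restriction on the signs of the Hessian.

We do not classify the solutions for $r\ge2$. They include $\phi(X^\top Xv)$ for arbitrary smooth $\phi$, and arbitrary smooth functions of $r$ rank-one solutions, so a classification must allow for composition. For $r=1$ we do not treat functions that are only Lipschitz differentiable. Finally, Theorem~\ref{thm:algorithm} counts queries only. Exact centroids are expensive to compute, and we report no experiments.

\section{Conclusion}
Requiring a smooth function to have low-rank gradients everywhere constrains its global shape. In any rank it forces large flat leaves and limits the number of Hessian eigenvalues of each sign. In rank one, an analytic solution whose singular vectors both move is a scalar function of the value of a quasiconvex program, and a gradient-free method can use that program without knowing it.

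\appendix

\section{Proofs for arbitrary rank}

\begin{proof}[Proof of Lemma~\ref{lem:example}]
Let $V$ be the minimizer and $U=XV-B$. Then $\nabla f(X)=UV^\top$ and
\[
\begin{pmatrix}I&X^\top\\-X&I\end{pmatrix}\begin{pmatrix}V\\U\end{pmatrix}=\begin{pmatrix}A\\-B\end{pmatrix}.
\]
The matrix on the left is the identity plus a skew-symmetric matrix, so its inverse is analytic in $X$ and has spectral norm at most $1$. Put $\rho^2=\|A\|^2+\|B\|^2$. Then $\|(V,U)\|\le\rho$, and the derivative in a direction $E$ satisfies $\|(\dot V,\dot U)\|\le\rho\|E\|_2$. Hence
\[
\|\dot UV^\top+U\dot V^\top\|_\star\le\|\dot U\|\|V\|+\|U\|\|\dot V\|\le\rho^2\|E\|_2 .
\]
At $X=0$ we have $\dot V=E^\top B$ and $\dot U=EA$, and each of these takes all values as $E$ varies.
\end{proof}

For $r=1$ the critical set of \eqref{eq:ridge} is $\{XA=B\}\cup\{X^\top B=-A\}$. It has codimension at least two, so $\cO$ is connected.

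\begin{proof}[Proof of Theorem~\ref{thm:leaves}]
For $Y\in\cO$ let $P(Y)$ and $Q(Y)$ be the orthogonal projections onto the complements of the column and row spaces of $\nabla f(Y)$. Fix a matrix $Z$. The vector field $\xi(Y)=P(Y)ZQ(Y)$ is locally Lipschitz on $\cO$.

The gradient maps $\cO$ into the manifold of rank-$r$ matrices, whose tangent space at $\nabla f(Y)$ is $\cT=\{E:PEQ=0\}$. Wherever $\nabla f$ is differentiable, the Hessian $H$ is symmetric with range in $\cT$. It therefore vanishes on $\cT^\perp$, which contains $\xi$. By Rademacher's theorem, $H\xi=0$ almost everywhere on $\cO$.

The local flow of $\xi$ is bi-Lipschitz, so it preserves null sets. By Fubini's theorem, along almost every trajectory the Lipschitz function $\nabla f$ has derivative zero at almost all times. By continuity $\nabla f$ is constant along every trajectory, and then so is $\xi$. Each trajectory is thus a straight line traversed at constant speed, and it cannot leave $\cO$ in finite time because $\nabla f$ is constant on it. Hence $\nabla f(X+t\xi(X))=\nabla f(X)$ for all $t\in\R$. Since $\langle\nabla f,\xi\rangle=0$, the value of $f$ is constant too. As $Z$ varies, $X+\xi(X)$ runs over the whole leaf.
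\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:certificate}]
Let $\Psi(U,V,Z,W)=\sup\{f(Y):Y^\top U=Z,\ YV=W\}$. Then $\Psi(U,V,X^\top U,XV)\ge f(X)$ always. For $X\in\cO$, Theorem~\ref{thm:leaves} gives $U,V$ with orthonormal columns such that $f$ is constant on $\cU(X,U)\cap\cV(X,V)$, so equality holds. By compactness such $U,V$ exist at limits of points of $\cO$ as well. Conversely, if the minimum is attained at $(U,V)$, then $X$ maximizes $f$ on $\cU(X,U)\cap\cV(X,V)$. So $\nabla f(X)$ has the form $UZ^\top+WV^\top$.
\end{proof}

In the next lemma we use orthonormal bases in which $\nabla f(X)=\diag(\Sigma,0)$, and we split matrices into the corresponding blocks $E_{11},E_{12},E_{21},E_{22}$.

\begin{lemma}
\label{lem:transport}
Suppose Assumption~\ref{ass:rank} holds, $X\in\cO$, and $H=\nabla^2f(X)$ exists. For $N\in\R^{(m-r)\times(n-r)}$ let $\cA_N$ be the self-adjoint operator with
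\[
\langle E,\cA_NE\rangle=2\langle N,E_{21}\Sigma^{-1}E_{12}\rangle .
\]
Then $I-\cA_NH$ is invertible. If $f$ is $C^2$, the Hessian $H'$ at $X+\diag(0,N)$ satisfies $H'(I-\cA_NH)=H$.
\end{lemma}

\begin{proof}
Define $\xi$ as above with $Z=\diag(0,N)$. Differentiate in a direction $E$, and let $\dot G=HE$ be the derivative of the gradient. The lower left block of $\dot P$ is $-\dot G_{21}\Sigma^{-1}$, the upper right block of $\dot Q$ is $-\Sigma^{-1}\dot G_{12}$, and both matrices are symmetric with zero diagonal blocks. So
\[
\dot\xi=\dot PZ+Z\dot Q=-\begin{pmatrix}0&\Sigma^{-1}\dot G_{21}^\top N\\ N\dot G_{12}^\top\Sigma^{-1}&0\end{pmatrix}=-\cA_NHE .
\]
Thus $Y\mapsto Y+\xi(Y)$ has derivative $I-\cA_NH$ at $X$. By Theorem~\ref{thm:leaves} this map has the locally Lipschitz inverse $Y\mapsto Y-\xi(Y)$, so its derivative is injective. The last claim follows by differentiating $\nabla f(Y+\xi(Y))=\nabla f(Y)$.
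\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flanders}]
Let $W\subset\cT$ be the range of $H$, let $H^{-1}$ be the inverse of $H$ on $W$, and let $\cA=\cA_N$ with $N=(I_{m-r},0)$. Consider the quadratic forms
\[
\beta_t(E)=\langle E,(H^{-1}-t\cA)E\rangle,\qquad E\in W .
\]
An element $E$ of the kernel of $\beta_t$ satisfies $(I-tH\cA)E=0$. This operator is the adjoint of $I-\cA_{tN}H$, so $E=0$ by Lemma~\ref{lem:transport}. Every $\beta_t$ is therefore nondegenerate, and all have the same signature.

If $H$ has $d$ positive eigenvalues, each $\beta_t$ is positive on some $d$-dimensional subspace. Divide by $t$ and let $t\to\infty$ along a sequence for which these subspaces converge. We obtain a $d$-dimensional subspace of $\cT$ on which $\langle E,\cA E\rangle\le0$. On the other hand, $\cA$ is positive definite on the $r(m-r)$-dimensional subspace of $\cT$ given by $E_{11}=0$ and $E_{12}=\Sigma E_{21}^\top N$, where $\langle E,\cA E\rangle=2\|E_{21}\|^2$. Hence
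\[
d\le r(m+n-r)-r(m-r)=rn .
\]
For negative eigenvalues apply this to $-f$. If $f$ is analytic and nonconstant, replace $r$ by the largest rank of $\nabla f$. Then $\cO$ is dense, and the bound passes to limits.
\end{proof}

\section{Proofs in the rank-one case}

\subsection{Intermediate lemmas}
In this subsection $f$ is $C^2$ and satisfies \eqref{eq:low_rank} with $r=1$. Let $\cG$ be the open set of two-sided points, and put $\sM_X(x,y)=\nabla^2f(X)[xv^\top,uy^\top]$. Directions along the leaf lie in the kernel of the Hessian, so
\begin{equation}
\nabla^2f(X)[E,E]=\sC_X(Ev)\ \text{ if }E^\top u=0,\qquad
\nabla^2f(X)[E,E]=\sR_X(E^\top u)\ \text{ if }Ev=0 .
\label{eq:hessian}
\end{equation}

\begin{lemma}
\label{lem:pointwise}
Let $X\in\cO$, and let $x\perp u$ and $y\perp v$ be unit vectors.
\begin{enumerate}[label=(\alph*)]
\item Either $\sC_X(x)\sR_X(y)<0$, or $\sC_X(x)\sR_X(y)=\sM_X(x,y)=0$.
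\item In the first case $\sC(x)$ and $\sR(y)$ keep their strict signs along the line $X+\R xy^\top$, and $f$ is not a polynomial.
\item $\sR_X\equiv0$ if and only if the derivative of $v$ along the level set vanishes at $X$. The same holds for $\sC_X$ and $u$.
\item $\cG$ is the disjoint union of an open set $\cG_+$, where $\sC\ge0\ge\sR$, and an open set $\cG_-$, where $\sC\le0\le\sR$. Both are unions of leaves.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:transport} with the displacement $t\lambda xy^\top$. Then $\cA_N$ acts as $t\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on the span of $xv^\top$ and $uy^\top$, and it vanishes on the orthogonal complement. Therefore, for all real $t$,
\[
\pi(t):=\det(I-\cA_NH)=(1-t\sM)^2-t^2\sC\sR\ne0 .
\]
If $\sC\sR\ge0$, then $\pi(t)$ is the product of the factors $1-t(\sM\pm\sqrt{\sC\sR})$, and both coefficients must vanish.

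(b) Let $M_t$ be the compression of $\nabla^2f(X+t\lambda xy^\top)$ to the same span. Lemma~\ref{lem:transport} gives $\pi(t)\det M_t=\det M_0\ne0$. So $M_t$ is nonsingular, and the first case of (a) holds for all $t$. The signs are then constant by continuity. Since $\pi$ has degree two, $\det M_t$ is not a polynomial in $t$.

(c) The derivative of $v$ in a direction $E$ satisfies $\lambda\langle\dot v,y\rangle=\nabla^2f(X)[E,uy^\top]$. A direction tangent to the level set is a sum of $x'v^\top$, $uy'^\top$ and a direction along the leaf, where $x'\perp u$ and $y'\perp v$. By (a), $\sR_X\equiv0$ implies $\sM_X\equiv0$. The claim follows.

(d) The decomposition follows from (a). Let $M$ and $M'$ be the compressions of the Hessians at two points of one leaf to $\{x'v^\top+uy'^\top:x'\perp u,\ y'\perp v\}$. This space contains the range of $\cA_N$, so Lemma~\ref{lem:transport} gives $M'=(I+M'\cA_N)M$. Thus $\ker M\subset\ker M'$, and equality holds by symmetry. By (a), $\sR\equiv0$ exactly when this kernel contains every $uy'^\top$, and similarly for $\sC$. So $\cG$ is a union of leaves, and each leaf is connected.
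\end{proof}

We say that the points of $\cG_\pm$ have \emph{sign} $\pm1$.

\begin{lemma}
\label{lem:tangencies}
Let $X,X'\in\cO$ have gradients $\lambda uv^\top$ and $\lambda'u'v'^\top$. If $X'-X=xy^\top$ with $x$ orthogonal to both $u$ and $u'$, then $v'=\pm v$.
\end{lemma}

\begin{proof}
Otherwise there is $z$ with $\langle z,v\rangle=0$ and $\langle z,v'\rangle=\langle y,v'\rangle$. Then $X+xz^\top$ lies on both leaves. By Theorem~\ref{thm:leaves} the two gradients are equal, a contradiction.
\end{proof}

The next lemma shows that the sign cannot switch along a level set.

\begin{lemma}
\label{lem:sign}
Suppose $\cG$ is dense. Then every $X_0\in\cO$ has a neighborhood in which any two points of $\cG$ with the same value of $f$ have the same sign.
\end{lemma}

\begin{proof}
Choose bases in which $u=e_1$ and $v=e_1$ at $X_0$. On a small ball $\cB$ about $X_0$ we take $u$ and $v$ with $u_1,v_1>0$. They are then $C^1$ functions on $\cB$.

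\emph{Step 1: on a line with direction $xe_1^\top$, $f$ cannot have both a nondegenerate local minimum and a nondegenerate local maximum in $\cB$.}
Suppose these occur at $X$ and $X'$. The critical points of $f$ on such a line are the points where $u\perp x$. Move $X$ slightly into $\cG$, and adjust $x$ so that it stays orthogonal to $u(X)$. The new line has a nondegenerate minimum at the new $X$ and a nondegenerate maximum near $X'$. So we may assume $X\in\cG$.

By \eqref{eq:hessian}, $\sC_X(x)>0>\sC_{X'}(x)$. Lemma~\ref{lem:tangencies} gives $v(X)=v(X')$. By Lemma~\ref{lem:pointwise} there is $y\perp v(X)$ with $\sR_X(y)<0\le\sR_{X'}(y)$.

Now translate the line by $se_1y^\top$. For small $s$ the two critical points persist and are $C^1$ in $s$. By Lemma~\ref{lem:tangencies} they have a common right singular vector $v_s$. Let $\kappa_{\min}(s)$ and $\kappa_{\max}(s)$ be the critical values. Each has derivative $\lambda u_1\langle v_s,y\rangle$, with $\lambda u_1>0$ evaluated at its own critical point. Since $\langle v_0,y\rangle=0$, both $\kappa''_{\min}(0)$ and $\kappa''_{\max}(0)$ are positive multiples of $\langle\dot v_0,y\rangle$. However, $\kappa_{\min}(s)\le f(X+se_1y^\top)$ and $\kappa_{\max}(s)\ge f(X'+se_1y^\top)$, with equality at $s=0$. By \eqref{eq:hessian},
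\[
\kappa''_{\min}(0)\le u_1(X)^2\,\sR_X(y)<0\le u_1(X')^2\,\sR_{X'}(y)\le\kappa''_{\max}(0),
\]
which is a contradiction.

\emph{Step 2: reduction to a slice.}
Let $\Lambda$ be the set of matrices that agree with $X_0$ outside the first row and column. The leaf through a point of $\cB$ meets $\Lambda$ exactly once. This defines a continuous map $\cB\to\Lambda$ which fixes $\cB\cap\Lambda$ and preserves $f$, $\cG_+$ and $\cG_-$. So $\cG\cap\Lambda$ is dense in $\Lambda$ near $X_0$, and it suffices to prove the lemma in $\Lambda$.

Let $b$ and $c$ be the first row and first column with the entry $x_{11}$ removed, and let $\tau=f$. Near $X_0$, the triple $(\tau,b,c)$ is a coordinate system on $\Lambda$, with $x_{11}=\psi(\tau,b,c)$. We let it range over a product of three balls. We take these so small that every secant line of every graph $c\mapsto\psi(\tau,b,c)$ stays in $\cB$ over the third ball. By implicit differentiation and \eqref{eq:hessian}, $\nabla_c^2\psi$ is nonzero on $\cG$, negative semidefinite on $\cG_+$, and positive semidefinite on $\cG_-$.

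\emph{Step 3: points $(\tau,b,c_1)$ and $(\tau,b,c_2)$ of $\cG$ have the same sign.}
Suppose not. After perturbing $c_1$ and $c_2$, the direction $c_2-c_1$ is not null for $\nabla_c^2\psi$ at either point. Let $\Pi$ be the plane through the two points that contains the direction $e_1e_1^\top$. All its directions have the form $xe_1^\top$. The level curve $\{f=\tau\}$ in $\Pi$ is a graph which is strictly convex near one point and strictly concave near the other.

Choose three points on each of these arcs, with no three of the six collinear. The second divided differences of consecutive triples are nonzero, and the first and last have opposite signs. So there are consecutive points $P_1,\dots,P_4$ with $P_1$ and $P_4$ on opposite sides of the line $P_2P_3$. After a small rotation of this line, the four points lie on alternate sides of it. Thus $f-\tau$ changes sign three times along the line within $\cB$, and the same is true for all nearby lines.

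The map which sends a point of $\Pi\cap\cB$ to the tangent line of its level curve is a $C^1$ map between surfaces. It is singular wherever the level curve has zero curvature. By Sard's theorem, on almost every line all critical points of $f$ in $\cB$ are nondegenerate. Three sign changes on such a line contradict Step~1.

\emph{Step 4.}
By transposition, points of $\cG$ with the same $(\tau,c)$ also have the same sign. Suppose that $(\tau,b_1,c_1)\in\cG_+$ and $(\tau,b_2,c_2)\in\cG_-$. Choose $(\tau',b',c')\in\cG$ very close to $(\tau,b_1,c_2)$. It has the same sign as $(\tau',b',c_1)\in\cG_+$, and also the same sign as $(\tau',b_2,c')\in\cG_-$. This is impossible.
\end{proof}

For the rest of this subsection Assumption~\ref{ass:two_sided} holds. Call $\tau$ a \emph{good value} if it is a regular value of $f$ and $\cG\cap f^{-1}(\tau)$ is dense in $f^{-1}(\tau)$. Good values are dense, by Baire's theorem. Indeed, the critical values form a $\sigma$-compact set with empty interior. Moreover, for each ball $\cB$ in a countable base of $\cO$, the set $f(\cB\cap\cG)$ is open and dense in the interval $f(\cB)$.

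A \emph{good surface} is a connected component $S$ of $f^{-1}(\tau)$ with $\tau$ good. It is a connected hypersurface which is closed as a subset of $\R^{m\times n}$, so its complement has two components, each with boundary $S$. By Lemma~\ref{lem:sign}, the closures of $S\cap\cG_+$ and $S\cap\cG_-$ are disjoint. They cover $S$, so one is empty, and $S$ has a sign $\sigma=\pm1$. Let $\Omega^-$ be the component into which $-\sigma\nabla f$ points, and let $\Omega^+$ be the other. By Lemma~\ref{lem:pointwise}(c), neither $\pm u$ nor $\pm v$ is constant on $S$.

We use the following theorem of Tietze \citep[Part~IV]{valentine}. \emph{An open connected set $K\subset\R^m$ is convex if every boundary point $z$ has a neighborhood in which $K$ lies on one side of a hyperplane through $z$.}

\begin{lemma}
\label{lem:support}
If $S$ is a good surface and $X\in S$, then $\cV(X,v)\subset\overline{\Omega^-}$ and $\cU(X,u)\subset\overline{\Omega^+}$.
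\end{lemma}

\begin{proof}
Replacing $f$ by $-f$ if necessary, assume $\sigma=1$. Then $\sC\ge0\ge\sR$ on all of $S$. We prove the first inclusion. The second is the first applied to $X\mapsto-f(X^\top)$.

Every point of $\cV(X,v)$ has the form $X'+uy^\top$, where $y\perp v$ and $X'$ is on the leaf through $X$. This leaf lies in $S$. By density it therefore suffices to prove the following: if $X\in S\cap\cG$ and $y\perp v$ is a unit vector with $\sR_X(y)<0$, then $X+suy^\top\in\Omega^-$ for all $s>0$.

\emph{Step 1: let $\Pi=\{X+zy^\top:z\in\R^m\}$. Every component $K$ of $\Omega^-\cap\Pi$ is convex.}
A boundary point $Y$ of $K$ in $\Pi$ lies on $S$. Let $\lambda'u'v'^\top$ be its gradient. If $v'\perp y$, the hyperplane $\{Y+zy^\top:z\perp u'\}$ of $\Pi$ is contained in the leaf through $Y$. It then misses $K$, so $K$ lies on one side of it. Otherwise $\Pi$ is transversal to $S$ near $Y$. At each nearby point of $S\cap\Pi$ the tangent directions are $zy^\top$ with $z\perp u$, and the Hessian is nonnegative on these by \eqref{eq:hessian}. So near $Y$ the set $\Omega^-\cap\Pi$ is the strict epigraph of a convex function. In both cases the hypothesis of Tietze's theorem holds.

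\emph{Step 2: if the claim fails, $S$ contains a line parallel to the leaf.}
Choose a unit vector $x\perp u$ with $\sC_X(x)>0$, and put $Y(s,t)=X+(su+tx)y^\top\in\Pi$. The line $\{s=0\}$ lies in the leaf through $X$. Along it $\partial_sf=0$, and $\partial_s^2f<0$ by Lemma~\ref{lem:pointwise}(b). Hence $\Omega^-$ contains $\{Y(s,t):0<s<\gamma(t)\}$ for some continuous $\gamma>0$. This set lies in a single component $K$, whose closure then contains the line $\{s=0\}$. As $K$ is open and convex, it is invariant under translation by multiples of $xy^\top$. If the claim fails, let $s_1>0$ be least with $Y(s_1,0)\notin\Omega^-$. Then $Y(s_1,t)\in\partial K\subset S$ for all $t$.

\emph{Step 3: there is no such line.}
The function
\[
\tilde f\begin{pmatrix}a&b\\c&d\end{pmatrix}=f\big(X+a\,uv^\top+b\,uy^\top+c\,xv^\top+d\,xy^\top\big)
\]
also has gradients of rank at most one. For $d=0$ and small $(a,b,c)$, its gradient is a positive multiple of $(1,\mu)^\top(1,\nu)$, where $\mu=\tilde f_c/\tilde f_a$ and $\nu=\tilde f_b/\tilde f_a$ vanish at the origin. Consider the equations
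\begin{equation}
a+\mu c=0,\qquad \mu=\zeta(b-s_1),\qquad \nu=\zeta c .
\label{eq:system}
\end{equation}
For $\zeta=0$ the origin is a solution. The Jacobian determinant in $(a,b,c)$ there is $(\sM^2-\sC\sR)/\lambda^2\ne0$. So for small $\zeta\ne0$ there is a solution close to the origin. By \eqref{eq:system}, the leaf of $\tilde f$ through this solution contains
\[
\begin{pmatrix}a&b\\c&0\end{pmatrix}+\frac1\zeta\begin{pmatrix}\mu\nu&-\mu\\-\nu&1\end{pmatrix}=\begin{pmatrix}0&s_1\\0&1/\zeta\end{pmatrix}.
\]
By Step~2, $\tilde f_d=0$ at this point. The gradient is constant on leaves, so $\mu\nu=0$. As $\mu=\zeta(b-s_1)\ne0$, we get $\nu=0$, and then $c=a=0$. Since $\partial_b\nu=\sR_X(y)/\lambda\ne0$ at the origin, $\nu=0$ forces $b=0$. But then $\mu=0$, a contradiction.
\end{proof}

\subsection{Main results}
We will use repeatedly that $\{Y:Yv=w\}$ and $\{Y:Yv'=w'\}$ intersect whenever $v$ and $v'$ are linearly independent.

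\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a countable dense set of good values, and consider the good surfaces at these values. There are countably many, and their union is dense.

\emph{The surfaces are nested.} Let $S_1\ne S_2$ be two of them. They are disjoint and connected, so the closed side of $S_1$ not containing $S_2$ is disjoint from the closed side of $S_2$ not containing $S_1$. Choose $X_i\in S_i$ with linearly independent right singular vectors $v_i$. Then $\cV(X_1,v_1)$ meets $\cV(X_2,v_2)$, so $\overline{\Omega^-_1}$ meets $\overline{\Omega^-_2}$ by Lemma~\ref{lem:support}. In the same way $\overline{\Omega^+_1}$ meets $\overline{\Omega^+_2}$. It follows that $\overline{\Omega_1^-}\subset\Omega_2^-$ or $\overline{\Omega_2^-}\subset\Omega_1^-$.

This orders the surfaces totally. Because their union is dense, the order is dense and has no endpoints. By Cantor's theorem on countable orders we may label them $S_\theta$, with $\theta\in\mathbb{Q}\cap(0,1)$, so that $\overline{\Omega^-_\theta}\subset\Omega^-_{\theta'}$ for $\theta<\theta'$. Define
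\[
g(X)=\inf\{\theta:X\in\Omega^-_\theta\},\qquad\inf\emptyset=1 .
\]
As in Urysohn's lemma, $g$ is continuous. We have $g\le\theta$ on $\overline{\Omega^-_\theta}$ and $g\ge\theta$ on $\overline{\Omega^+_\theta}$.

\emph{$f$ is a function of $g$.} Suppose $f(X)<\tau<f(X')$, where $\tau$ is one of the chosen values. A path from $X$ to $X'$ that is transversal to $f^{-1}(\tau)$ crosses it an odd number of times. So it crosses some component $S_\theta$ an odd number of times, and this component separates $X$ from $X'$. Then $\theta$ lies weakly between $g(X)$ and $g(X')$. Two different values $\tau$ give two different labels, so $g(X)\ne g(X')$. Hence $f=h\circ g$. Every compact interval in the range of $g$ is the image of a compact set, on which $g$ is a quotient map. So $h$ is continuous.

\emph{Part (b).} For $X\in S_\theta$ this is Lemma~\ref{lem:support}. For general $X$, take points $X_j\to X$ on the surfaces, with $u_j\to u_*$ and $v_j\to v_*$. Any $Y\in\cV(X,v_*)$ is the limit of $X_j+(Y-X)(I-v_jv_j^\top)\in\cV(X_j,v_j)$, so $g(Y)\le g(X)$. The argument for $\cU$ is the same.

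\emph{Part (a).} Consider the symmetric cones
\[
\widehat K_\theta=\big\{(v,w):v\ne0,\ \{Y:Yv=w\}\subset\Omega^-_\theta\big\},
\]
which increase with $\theta$. Lemma~\ref{lem:support}, applied at a smaller label, shows that $\widehat K_\theta$ contains two points with linearly independent first components. We claim that for $v\ne0$,
\begin{equation}
(v,w)\in\widehat K_\theta\iff u(Y)^\top(w-Yv)\ne0\ \text{ for all }Y\in S_\theta .
\label{eq:cone}
\end{equation}
If the expression vanishes at some $Y\in S_\theta$, then $Y+(w-Yv)v^\top/\|v\|^2$ maps $v$ to $w$ and lies in $\cU(Y,u(Y))\subset\overline{\Omega^+_\theta}$. So $(v,w)\notin\widehat K_\theta$. If it never vanishes, then $\{Y:Yv=w\}$ misses $S_\theta$ and lies on one side of it. This affine space meets $\cV(Y,v(Y))\subset\overline{\Omega^-_\theta}$ for any $Y\in S_\theta$ with $v(Y)$ independent of $v$. So the side is $\Omega^-_\theta$, and \eqref{eq:cone} is proved.

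Fix $(v_0,w_0)\in\widehat K_\theta$, and choose the sign of $u(Y)$ so that $u(Y)^\top(w_0-Yv_0)<0$. This makes $u$ continuous on the connected set $S_\theta$. By \eqref{eq:cone}, $\widehat K_\theta$ is the disjoint union of the relatively open sets $K_\theta$ and $-K_\theta$, where
\[
K_\theta=C_\theta\cap\{v\ne0\},\qquad C_\theta=\{(v,w):u(Y)^\top(w-Yv)<0\text{ for all }Y\in S_\theta\}.
\]
The set $C_\theta$ is a convex cone that does not contain $0$. Two points of $K_\theta$ with independent first components are joined by a segment in $K_\theta$, and any other pair is joined through a third point. So $K_\theta$ and $-K_\theta$ are the connected components of $\widehat K_\theta$. By symmetry, each inclusion $\widehat K_\theta\subset\widehat K_{\theta'}$ induces a bijection of components. We may therefore choose the signs so that $K_\theta$ increases with $\theta$. Put
\[
F(p)=\inf\{\theta:p\in\conv K_\theta\},\qquad\inf\emptyset=1 .
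\]
Its strict sublevel sets are nested unions of convex cones. Hence $F$ is quasiconvex and invariant under positive scaling, and $F(0)=1$.

If $(v,Xv)\in\conv K_\theta\subset C_\theta$, then $v\ne0$. So $(v,Xv)\in K_\theta$ and $X\in\Omega_\theta^-$. This shows that $F(v,Xv)\ge g(X)$ for all $v$. By (b), $(v_*,Xv_*)\in\widehat K_\theta$ for all $\theta>g(X)$. After possibly replacing $v_*$ by $-v_*$, it lies in $K_\theta$ for all these $\theta$. So $F(v_*,Xv_*)=g(X)$. The transposed argument, with $\Omega^+$ in place of $\Omega^-$, gives $F^*$.

\emph{Part (c).} Define
\[
\Phi(u,v,t)=\inf_{w:\,u^\top w=t}\ \ \sup_{Y:\,Yv=w}g(Y).
\]
Taking $w=Xv_*$ gives $\Phi(u,v_*,u^\top Xv_*)\le g(X)$ for all $u$. If $u_*^\top w=u_*^\top Xv$, then $X+(w-Xv)v^\top$ maps $v$ to $w$ and lies in $\cU(X,u_*)$. So $\Phi(u_*,v,u_*^\top Xv)\ge g(X)$ for all $v$.

\emph{Part (d).} Suppose $h$ has a local extremum at $t\in(0,1)$. Then every point of $g^{-1}(t)$ is critical for $f$. The nonempty open sets $\{g<t\}$ and $\{g>t\}$ then disconnect the dense set $\cO$. Finally, a continuous function on an interval with no interior local extremum is strictly monotone.
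\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Let $f$ be analytic and nonconstant, with $\rank\nabla f\le1$. If $\cG$ is dense, then Assumption~\ref{ass:two_sided} holds and Theorem~\ref{thm:main} gives (iii). By Lemma~\ref{lem:pointwise}(b), this case does not occur for polynomials.

Otherwise there is an open subset of $\cO$ on which $\sR\equiv0$, or one on which $\sC\equiv0$. Suppose the former. By Lemma~\ref{lem:pointwise}(c), $v$ is locally constant on level sets there. So for $X$ in this set, every constant direction $E$ with $Ev(X)=0$ is tangent to the level set near $X$. Hence $f$ is constant on $\cV(X,v(X))$ near $X$, and by analyticity on all of it. Two such affine spaces with different values of $f$ are disjoint, so their vectors $v$ are parallel. It follows that $\pm v$ is constant on the open set. By analyticity $\nabla f(X)(I-vv^\top)=0$ everywhere, which is (i). If $\sC\equiv0$ we obtain (ii) in the same way.

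Conversely, (i) and (ii) clearly give rank at most one. Suppose (iii) holds and $\nabla f(X)\ne0$. Take a ball $\cB$ about $X$ that contains no critical point. Then $h$ has no local extremum in the interior of $g(\cB)$, so it is monotone on $g(\cB)$. If $v$ attains the minimum at $X$, then $X$ maximizes $g$ on $\cV(X,v)$. So $X$ is a local extremum of $f$ on $\cV(X,v)$, and $\nabla f(X)$ has the form $zv^\top$.
\end{proof}

\section{Convergence of the cutting-plane method}
Assume the hypotheses of Theorem~\ref{thm:algorithm}. After translating and scaling, $f$ is $LR^2$-smooth and has a minimizer $X^\star$ with $\|X^\star\|\le1$. By Theorem~\ref{thm:main}(d), $h$ is strictly monotone. We treat the case where it is increasing. If it is decreasing, the same argument applies to the transposed run, with $1-g$ and $F^*$ in place of $g$ and $F$.

For each $X$ fix a unit vector $v$ that minimizes $F(v,Xv)$, and let $p_X=(v,Xv)$. Then $X$ maximizes $f$ on $\cV(X,v)$. So for $X\in\cO$ we have $\nabla f(X)=\lambda uv^\top$ with this $v$, which fixes $u$ and $q_X$. We call this choice of sign \emph{correct}. By Theorem~\ref{thm:main}(b), $X$ minimizes $f$ on $\cU(X,u_*)$, and this forces $u_*=\pm u$.

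\begin{lemma}
\label{lem:cut}
If $X\in\cO$ and $f(X')<f(X)$, then $\langle q_X,p_{X'}\rangle<0$. If $X'$ is a minimizer of $f$, then also
\[
f(X)-f(X')\le\tfrac12LR^2\langle q_X,p_{X'}\rangle^2 .
\]
\end{lemma}

\begin{proof}
Write $p_{X'}=(v',X'v')$ and $\ell=\langle q_X,p_{X'}\rangle=u^\top(X'-X)v'$. Let
\[
Z'=X+(X'-X)v'v'^\top\in\cV(X',v'),\qquad Z=Z'-\ell uv'^\top\in\cU(X,u).
\]
Then $f(Z')\le f(X')<f(X)\le f(Z)$, so $\ell\ne0$. If $X'$ is a minimizer, so is $Z'$. Then $\nabla f(Z')=0$, and the second claim follows from smoothness and $\|Z-Z'\|=|\ell|$.

For small $t>0$ let $v_t=(1-t)v+tv'$ and $X_t=X+t(X'-X)v'v_t^\top/\|v_t\|^2$. Then $(v_t,X_tv_t)=(1-t)p_X+tp_{X'}$. Quasiconvexity of $F$ gives $g(X_t)\le g(X)$, so $f(X_t)\le f(X)$. Differentiating at $t=0$ gives $\lambda\ell\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Suppose no computed gradient is zero, so that no queried point is a minimizer. The function $p\mapsto F(-p)$ also satisfies Theorem~\ref{thm:main}(a), so we may assume that the sign chosen at $Y_0$ is correct. By Lemma~\ref{lem:cut}, lines 3 and 7 then choose the correct sign at $Y_1$ and at every later point. Hence every cut satisfies $\langle q_X,p^\star\rangle<0$, where $p^\star=p_{X^\star}$. As $\|p^\star\|\le\sqrt2$, every $D_j$ contains $p^\star$, whose first component is a unit vector. So line 5 always produces $\|v\|\ge1/(2k)$. It follows that $\|X\|\le4k$ and $\|q_X\|\le5k$.

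Each cutting hyperplane passes through the point $(v,w)$ of line 5. This point is the centroid either of $D_j$ or of a homothetic copy inside $D_j$ with ratio $1-1/k$. By the theorem of \citet{grunbaum}, a half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. So each cut removes at least a fraction $(1-1/k)^k/e\ge1/(4e)>1/11$ of the volume of $D_j$.

By the choice of $J$, the set $D_J$ has smaller volume than the ball of radius $\eta$ about $p^\star$. This ball lies in $D_0$, so some cut removes one of its points. For that cut, $-5k\eta\le\langle q_X,p^\star\rangle<0$. By Lemma~\ref{lem:cut},
\[
f(X)-\min f\le\tfrac12LR^2(5k\eta)^2\le\frac{\varepsilon}{2L}.
\]
The output satisfies the same bound. In the original scale, $\|\nabla f\|^2\le2L(f-\min f)\le\varepsilon$ at the output. Each run evaluates $f$ and $\nabla f$ at no more than $J+2$ points, using $k+1$ queries at each.
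\end{proof}

\end{document}
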